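\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assmp}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\be}{\boldsymbol\epsilon}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\Pg}{\mathrm{Pen}_{\mathrm{gr}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Grouped Variable Selection beyond Gaussian Errors:\\ Sharp Rates for Linear and Additive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
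\maketitle

\begin{abstract}
We determine the worst-case prediction error of the Group~$\ell_0$ estimator for every error distribution with finite variance. Hazimeh, Mazumder and Radchenko bounded this error for arbitrary fixed designs under Gaussian noise. We replace their rate by an explicit functional of the quantiles of the noise, again with no condition on the design, and prove a lower bound that matches it up to a universal constant. On a least favorable design, no other estimator has a better rate over the error distributions with dominated tails. The rate is also attained when the number of active groups is unknown. For sparse additive models with Sobolev components of order~$m$, we obtain a corresponding bound for the $\ell_0$-constrained spline estimator, which improves the earlier one by a power of the sparsity level even for Gaussian errors. When $m\ge2$, the sparsity is bounded, and the number of covariates lies between the sample size and a fixed power of it, the Gaussian rate is attainable on all designs if and only if $4m+2$ moments of the errors are controlled.
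\end{abstract}

\section{Introduction}

In many regression problems the predictors come in groups that should enter a model together, such as the indicators of a factor or the basis expansion of a covariate. Suppose that we observe $\M y=\bmu+\be\in\RR^n$, and that the $p$ columns of a deterministic matrix $\M X$ are split into $q$ groups of sizes $T_1,\dots,T_q$. Let $G(\bb)$ count the groups on which $\bb\in\RR^p$ is nonzero. The Group~$\ell_0$ estimator $\widehat\bb$ is a global solution to
\begin{equation}\label{eq:lin}
\min_{\bb}~\|\M y-\M X\bb\|_2^2\quad\text{s.t.}\quad G(\bb)\le k.
\end{equation}
Hazimeh, Mazumder and Radchenko~\cite{HMR} developed scalable algorithms for problems of this type and studied the solutions statistically. Their Theorem~3 states that if $\bmu=\M X\bb^*$, $G(\bb^*)\le k$, and the errors are independent $N(0,\sigma^2)$, then
\begin{equation}\label{eq:old}
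\|\M X\widehat\bb-\M X\bb^*\|_2^2\lesssim\sigma^2\big[k\bar T_k+k\log(eq/k)+\log(1/\delta)\big]
\end{equation}
with probability at least $1-\delta$. Here $\bar T_k$ is the average of the $k$ largest group sizes. This bound requires nothing of $\M X$, and its order is optimal for Gaussian errors~\cite{LPGT}. Our aim is to remove the Gaussian assumption and to find exactly what takes the place of~\eqref{eq:old}.

\smallskip
\noindent\textbf{Non-Gaussian errors.} Much of the theory for heavy-tailed regression concerns random or well-spread designs~\cite{BCW,HW,LN}. For general fixed designs, Baraud~\cite{Bar} treats model selection under moment conditions, but needs the number of models of each dimension to grow polynomially, which excludes~\eqref{eq:lin}. Baraud and Maillard~\cite{BM} allow very heavy tails and work with the absolute loss.

The work closest to ours is that of Comminges, Collier, Ndaoud and Tsybakov~\cite{CCNT}. For the identity design and groups of size one, they found the minimax rates $k(q/k)^{2/\nu}$ for tails of order $x^{-\nu}$ and $k\log^{2/\alpha}(eq/k)$ for tails of order $\exp(-x^\alpha)$. They observed that well-spread designs permit faster rates, and asked what happens for other designs. We identify the worst case over all designs, for each error distribution. To our knowledge, this was not known even for ordinary best subset selection.

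\smallskip
\noindent\textbf{Additive models.} For $k$ active components of smoothness $m$, the Gaussian minimax rate is $\sigma^2k[n^{-2m/(2m+1)}+\log(eq/k)/n]$; see~\cite{RWY}. The analyses of convex estimators assume independence or compatibility of the covariates~\cite{RWY,TZ}, and recent work on dependent designs assumes two-sided density bounds~\cite{FGL}. Suzuki~\cite{Suz} showed that a Bayesian estimator needs no such conditions under light-tailed noise. Theorem~6 of~\cite{HMR} treats an $\ell_0$-constrained spline estimator on arbitrary designs. It assumes Gaussian errors and loses a factor $k^{1/(2m+1)}$ in the first term of the rate.

\smallskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item We extend~\eqref{eq:old} to all independent centered errors with finite variance, allowing for misspecification (Theorem~\ref{thm:lin}).
\item We show that the new bound is sharp, up to universal constants, for every error distribution and all values of $n$, $q$, $k$ and the common group size. It is also a minimax lower bound (Theorem~\ref{thm:low}).
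\item We attain the same rate with a data-driven choice of $k$ (Theorem~\ref{thm:adapt}).
\item We extend the additive model bound to the same errors, without the factor $k^{1/(2m+1)}$ (Theorem~\ref{thm:add}). For $m\ge2$ and $q\ge n$ we prove that it is optimal under a mild tail condition (Theorem~\ref{thm:addlow}).
\end{itemize}

\noindent\textbf{Organization.} Section~\ref{sec:setup} describes the error distributions and the rate. Section~\ref{sec:theory} states and discusses the results. All proofs are in the appendix.

\smallskip
\noindent\textbf{Notation.} We write $[q]=\{1,\dots,q\}$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. Throughout, $k\in[q]$ and $L_k=k\log(eq/k)$, so that $\binom qk\le e^{L_k}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants unless we say otherwise; a subscript indicates a parameter on which they may depend. For $J\subseteq[q]$, $\M P_J$ is the orthogonal projection onto the span of the groups in $J$.

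\section{Error distributions considered}\label{sec:setup}

We describe a distribution by how much of its variance is carried by rare events.

\begin{definition}
For a square-integrable random variable $\xi$ and $u\in(0,1]$, let
\[
Q_\xi(u)=\inf\{x\ge0:\PP(\xi^2>x)\le u\}\quad\text{and}\quad H_\xi(u)=\int_0^uQ_\xi(v)\,dv.
\]
We call $H_\xi$ the tail profile of $\xi$.
\end{definition}

If $U$ is uniform on $(0,1)$, then $Q_\xi(U)$ is distributed as $\xi^2$. As $Q_\xi$ is nonincreasing, $H_\xi$ is concave and nondecreasing, with $H_\xi(1)=\E\xi^2$. Moreover, for $c\in(0,1]$ and every event $A$ with $\PP(A)\le u$,
\begin{equation}\label{eq:facts}
H_\xi(cu)\ge cH_\xi(u),\qquad \PP\big(\xi^2>H_\xi(u)/u\big)\le u,\qquad \E[\xi^2\M 1_A]\le H_\xi(u).
\end{equation}
We fix a centered reference variable $\xi$ with variance $\sigma^2\in(0,\infty)$, and write $H=H_\xi$ and $Q=Q_\xi$.

\begin{assmp}\label{as}
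The errors $\epsilon_1,\dots,\epsilon_n$ are independent and centered, and $H_{\epsilon_i}\le H$ for all $i$.
\end{assmp}

For identically distributed errors we may take $\xi=\epsilon_1$, so that only a finite variance is required of the tails. If $\E|\epsilon_i|^\nu\le\sigma^\nu$ with $\nu>2$, H\"older's inequality lets us take $H(u)=\sigma^2u^{1-2/\nu}$. If $\E\exp(\epsilon_i^2/\sigma^2)\le e$, Jensen's inequality lets us take $H(u)=\sigma^2u\log(e/u)$.

\begin{definition}
For $1\le L\le D$ and $R>0$, let
\begin{equation}\label{eq:rate}
\Psi(D,L,R)=\sigma^2(D\wedge R)+\max_{D\le t\le R}\;t\,H\Big(\frac{L}{t\log(et/D)}\Big),
\end{equation}
where the maximum is over real $t$ and is taken to be zero if $R<D$.
\end{definition}

In our applications, $L$ is the logarithm of the number of candidate supports, $\sigma^2D$ is the Gaussian rate, and $R$ is the rank of the design. The second term has the following interpretation. Among $t$ observations, a search over $e^L$ supports can fit about $L/\log(et/D)$ of the largest errors, and the term measures their total energy. Note that $\Psi(D,L,R)\le2\sigma^2R$.

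\begin{prop}\label{prop}
Let $1\le L\le D$.
\begin{itemize}
\item[(a)] If $H(u)=\sigma^2u\log(e/u)$, then $\Psi(D,L,R)\le3\sigma^2D$ for every $R$.
\item[(b)] If $\PP(|\xi|>x)=\exp(-x^\alpha)$ with $\alpha\in(0,2]$, and $R\ge D$, then
\[\Psi(D,L,R)\asymp_\alpha D+L\log^{2/\alpha-1}(eR/D).\]
\item[(c)] If $H(u)=\sigma^2u^{1-2/\nu}$ with $\nu>2$, and $R\ge D$, then
\[\Psi(D,L,R)\asymp_\nu\sigma^2\big[D+s(R/s)^{2/\nu}\big],\quad\text{where}\quad s=L/\log(eR/D).\]
\end{itemize}
\end{prop}

\section{Statistical Theory}\label{sec:theory}

\subsection{Linear Model}

We allow $\bmu$ to be any vector, and write $A_k=\min_{G(\bb)\le k}\|\M X\bb-\bmu\|_2$ for the approximation error.

\begin{thm}\label{thm:lin}
Suppose that Assumption~\ref{as} holds. Take any $L\ge L_k$, $D\ge k\bar T_k+L$ and $R\ge1\vee\rank(\M X)$, and put $\Psi=\Psi(D,L,R)$. Then
\[
\big(\E\|\M X\widehat\bb-\bmu\|_2^2\big)^{1/2}\le A_k+29\sqrt\Psi.
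\]
In addition, $\|\M X\widehat\bb-\bmu\|_2\le A_k+29\sqrt\Psi$ with probability at least $1-e^{-L}-\rank(\M X)/R$.
\end{thm}

The choices $L=L_k+\log(2/\delta)$, $D=k\bar T_k+L$ and $R=2n/\delta$, combined with Proposition~\ref{prop}(a), recover~\eqref{eq:old}. The next result shows that the risk bound cannot be improved for any error distribution.

\begin{thm}\label{thm:low}
Let $n$, $q$, $T$ and $k\le q$ be positive integers, and put $\Psi_*=\Psi(kT+L_k,L_k,n\wedge qT)$. There exist a design $\M X$ with $q$ groups of size $T$ and a symmetric random variable $\zeta$ with $Q_\zeta\le Q_\xi$ for which the following hold.
\begin{itemize}
\item[(a)] If the errors are independent copies of $\xi$ and $\bmu=\M 0$, then $\E\|\M X\widehat\bb-\bmu\|_2^2\gtrsim\Psi_*$.
\item[(b)] If the errors are independent copies of $\zeta$ and $\bmu=\M X\bb^*$, then every estimator $\widetilde\bmu$ satisfies
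\[\sup_{G(\bb^*)\le k}\E\|\widetilde\bmu-\M X\bb^*\|_2^2\gtrsim\Psi_*.\]
\end{itemize}
The constants are universal; in particular, they do not depend on $\xi$.
\end{thm}

Under a moment condition we can also give the correct dependence on the confidence level.

\begin{cor}\label{cor}
Let $\bmu=\M X\bb^*$ with $G(\bb^*)\le k$. Suppose that the errors are independent and centered, with $\E|\epsilon_i|^\nu\le\sigma^\nu$ for some $\nu>2$. Put $D=k\bar T_k+L_k$, $R=D\vee\rank(\M X)$ and $s=L_k/\log(eR/D)$. Then, for each $\delta\in(0,1)$,
\[
\|\M X\widehat\bb-\M X\bb^*\|_2^2\lesssim_\nu\sigma^2\big[D+s(R/s)^{2/\nu}+(R/\delta)^{2/\nu}\big]
\]
with probability at least $1-\delta$.
\end{cor}

In the remarks below, all groups have size $T$, and $L=L_k$, $D=kT+L$, $R=n\wedge p$.

\begin{remark}
If the errors are independent copies of $\xi$, the supremum of $\E\|\M X\widehat\bb-\M X\bb^*\|_2^2$ over $\M X$ and $G(\bb^*)\le k$ is of exact order $\Psi(D,L,R)$. Hence the Gaussian risk bound $\sigma^2D$ holds on all designs if and only if
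\[
H\Big(\frac{L}{t\log(et/D)}\Big)\lesssim\frac{\sigma^2D}{t}\quad\text{for all }t\in[D,R].
\]
Problem~\eqref{eq:lin} does not involve $H$. By Theorem~\ref{thm:low}(b), it therefore attains the minimax rate for the least favorable design under all tail profiles at once. A robust loss can improve this rate only if something is assumed about $\M X$.
\end{remark}

\begin{remark}
For $T=1$ and $D\le q\le n$ we have $\log(eR/D)\asymp\log(eq/k)$, and parts (b) and (c) of Proposition~\ref{prop} reduce to the rates in~\cite{CCNT}. For those tails, the identity design is thus least favorable among all designs with $q\le n$. The situation changes in higher dimensions. If $k=T=1$ and $\log q\asymp n^\kappa$ with $\kappa\in(0,1)$, the rate in part (c) is $\sigma^2n^{2/\nu}(n^\kappa/\log n)^{1-2/\nu}$. This exceeds both the Gaussian rate $\sigma^2n^\kappa$ and the rate $\sigma^2n^{2/\nu}$ of the identity design by a power of $n$.
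\end{remark}

\begin{remark}\label{rem:mom}
The rate in Proposition~\ref{prop}(c) remains a lower bound over the smaller class $\E|\epsilon_i|^\nu\le\sigma^\nu$. To see this, apply Theorem~\ref{thm:low} to $\xi=\pm\sigma$, and to the symmetric $\xi$ that has modulus $\sigma u^{-1/\nu}$ with probability $u=s/R$ and is zero otherwise.

The last term in Corollary~\ref{cor} is needed as well. Take $\M X=\M I_n$, $\delta\le1/8$, and errors of the same three-point form with $u=4\delta/n$ and modulus $a=\sigma u^{-1/\nu}$. Suppose that an estimator has error below $a/2$ with probability at least $1-\delta$ at every $1$-sparse signal. Since $\PP(\be=\M0)\ge1/2$, it must map each coordinate vector of length $a$ to within $a/2$ of itself. At $\bb^*=\M0$ such a vector is observed with probability $nu(1-u)^{n-1}\ge2\delta$, which is a contradiction.
\end{remark}

\begin{remark}
In general, \eqref{eq:rate} does not split into a cost of the dimension plus a cost of the tails. Let $\xi^2$ equal $e^{\lambda}$ with probability $e^{-\lambda}$ and zero otherwise, with $\lambda$ large, so that $H(u)=1\wedge ue^{\lambda}$. If $R\asymp Le^\lambda$ and $D\asymp R/\lambda$, then $\Psi(D,L,R)\gtrsim R/\log\lambda$, whereas $D+\Psi(2L,L,R)\lesssim R/\lambda$.
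\end{remark}

\subsubsection{Choosing the number of groups}

Let $\widehat\bb_k$ solve~\eqref{eq:lin}, and put $\check T=\max_gT_g$ and $\Psi_k=\Psi(k\check T+L_k,L_k,n\wedge q\check T)$. We select
\[
\hat k\in\argmin_{k\in[q]}~\|\M y-\M X\widehat\bb_k\|_2^2+a\Psi_k.
\]

\begin{thm}\label{thm:adapt}
There is a universal constant $a_0$ such that, under Assumption~\ref{as} and for $a\ge a_0$,
\[
\E\|\M X\widehat\bb_{\hat k}-\bmu\|_2^2\lesssim\min_{k\in[q]}\big\{A_k^2+a\Psi_k\big\}.
\]
\end{thm}

This extends the prediction bound in Theorem~4 of~\cite{HMR}. Not knowing $k$ costs only a constant factor, for any tail profile.

\subsection{Nonparametric Additive Model}

Fix an integer $m\ge1$; constants in this subsection and its proofs may depend on $m$. The design points $\M x_i=(x_{i1},\dots,x_{iq})\in[0,1]^q$ are arbitrary. Let $\mathcal C_{\rm gr}$ consist of the sums $f(\M x)=\sum_jf_j(x_j)$, each given together with its components, where $f_j$ lies in the $L_2$-Sobolev space of order $m$ on $[0,1]$. Write $\M f_j=(f_j(x_{ij}))_{i\le n}$, $\M f=\sum_j\M f_j$ and $\|\cdot\|_n=\|\cdot\|_2/\sqrt n$, and set
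\[
G(f)=\sum_j\M1(\M f_j\ne\M0),\qquad\Pen(f_j)=\|f_j^{(m)}\|_{L_2},\qquad\Pg(f)=\sum_j\Pen(f_j).
\]
We observe $\M y=\M f^*+\be$, where $f^*\in\mathcal C_{\rm gr}$ and $G(f^*)\le k$. The estimator $\widehat f$ of~\cite{HMR} is a global solution to
\begin{equation}\label{eq:add}
\min_{f\in\mathcal C_{\rm gr}}~\|\M y-\M f\|_n^2+\lambda_n\Pg(f)\quad\text{s.t.}\quad G(f)\le k.
\end{equation}
Put $r_n=n^{-m/(2m+1)}$. In the next result, $T$ plays the role of an effective group size.

\begin{thm}\label{thm:add}
Suppose that Assumption~\ref{as} holds. Take any positive integer $T$ and any $R\ge n$, and put $\Psi=\Psi(kT+L_k,L_k,R)$. There is a constant $c_1$, depending only on $m$, such that if $\lambda_n\ge c_1T^{-m}\sqrt{\Psi/(nk)}$, then the bound
\[
\|\widehat{\M f}-\M f^*\|_n^2\lesssim\frac\Psi n+\lambda_n\Pg(f^*)
\]
holds in expectation, and also with probability at least $1-e^{-L_k}-n/R$.
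\end{thm}

To discuss optimality, we define
\[
\mathfrak M=\sup_{\M x_1,\dots,\M x_n}\;\inf_{\widetilde{\M f}}\;\sup\;\E\|\widetilde{\M f}-\M f^*\|_n^2.
\]
The inner supremum is over errors that satisfy Assumption~\ref{as} and over $f^*$ with $G(f^*)\le k$ and $\Pg(f^*)\le\sigma k$.

\begin{thm}\label{thm:addlow}
Let $m\ge2$, $q\ge n$ and $kr_n^2\le1$. Suppose that $H(u)\le K\sigma^2u^\gamma$ on $(0,1]$, for some $K\ge1$ and $\gamma\in(0,1]$. Then
\[
\mathfrak M\asymp_{K,\gamma}\sigma^2kr_n^2+\frac{\Psi(k+L_k,L_k,n)}n.
\]
The upper bound is attained on every design by $\widehat f$, when $\lambda_n$ equals the threshold in Theorem~\ref{thm:add} for $T=\lceil n^{1/(2m+1)}\rceil$ and $R=n$.
\end{thm}

\begin{remark}
For $N(0,\sigma^2)$ errors, apply Theorem~\ref{thm:add} with $T=\lceil n^{1/(2m+1)}\rceil$ and $R=2n(q/k)^k$. If $\lambda_n$ is at least a suitable multiple of $\sigma[r_n^2+r_n\sqrt{\log(eq/k)/n}]$, then Proposition~\ref{prop}(a) gives
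\[
\|\widehat{\M f}-\M f^*\|_n^2\lesssim\sigma^2k\Big[r_n^2+\frac{\log(eq/k)}n\Big]+\lambda_n\Pg(f^*)
\]
with probability at least $1-(k/q)^k$. The design-free bound in Theorem~6 of~\cite{HMR} has $k^{1/(2m+1)}r_n^2$ in place of $r_n^2$ and requires a larger $\lambda_n$. The other bound in that theorem involves a compatibility constant. Thus, in this special case, Problem~\eqref{eq:add} has the kind of guarantee that~\cite{Suz} established for a Bayesian method.
\end{remark}

\begin{remark}
Let $m\ge2$, let $k$ be fixed, and let $n\le q\le n^C$ for a fixed $C$. Over errors with $\E|\epsilon_i|^\nu\le\sigma^\nu$, the minimax rate for the least favorable design is
\[
\sigma^2\big[n^{-2m/(2m+1)}+n^{-1+2/\nu}\big].
\]
For the lower bound, use the three-point law of Remark~\ref{rem:mom} in the proof of Theorem~\ref{thm:addlow}. The Gaussian rate therefore holds exactly when $\nu\ge4m+2$. For cubic splines, ten moments suffice for $\widehat f$, and fewer do not suffice for any estimator.
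\end{remark}

\section{Concluding Remarks}

The functional~\eqref{eq:rate} gives the worst-case risk of Group~$\ell_0$ for each error distribution, and also governs the choice of the model size and the additive model. Several questions remain. Our lower bounds concern least favorable designs, so the design-by-design question raised in~\cite{CCNT} is not settled here. We do not claim that Theorem~\ref{thm:add} is sharp for heavy tails when $m=1$ or $q<n$. Finally, the tuning parameters in Theorems~\ref{thm:adapt} and~\ref{thm:add} use an upper bound on the tail profile.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop}}

We may assume that $R\ge D$. Write $t=De^{x-1}$ with $1\le x\le x_0=\log(eR/D)$, and put $u=L/(tx)$. Then $tu=L/x$ and $\log(e/u)=x+\log x+\log(D/L)$.

In case (a), this gives $tH(u)\le\sigma^2L[2+\log(D/L)]\le2\sigma^2D$.

In case (b), $Q(u)=\log^{2/\alpha}(1/u)$ and $H(u)\asymp_\alpha u\log^{2/\alpha}(e/u)$. Hence $tH(u)\asymp_\alpha Lx^{2/\alpha-1}+(L/x)\log^{2/\alpha}(D/L)$. The first term is largest at $x_0$, and the second is $\lesssim_\alpha D$.

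In case (c), $tH(u)=\sigma^2t^{2/\nu}(L/x)^{1-2/\nu}$. This is at most $\nu/2$ times its value at $x_0$, because $x_0/x\le1+x_0-x\le(\nu/2)e^{2(x_0-x)/\nu}$. \qed

\subsection{Proof of Theorem~\ref{thm:lin}}

All our upper bounds rest on the following lemma, proved in Section~\ref{sec:split}. It splits the errors into a part that tolerates a union bound and a part with small variance.

\begin{lem}\label{lem:split}
Suppose that Assumption~\ref{as} holds. Let $1\le L\le D$, $R>0$ and $\Psi=\Psi(D,L,R)$. There is a decomposition $\be=\be'+\be''$ such that every orthogonal projection $\M P$ satisfies
\[
\E\exp\Big(\frac{L\|\M P\be'\|_2^2}{43\Psi}\Big)\le\exp\Big(\frac{L\rank(\M P)}D\Big)\quad\text{and}\quad\E\|\M P\be''\|_2^2\le\frac{\Psi\rank(\M P)}R.
\]
\end{lem}

Let $\bb^\circ$ attain $A_k$, and let $J^\circ$ be a set of $k$ groups containing its support. Define
\[
S=\max_{|J|=k}\|\M P_{J\cup J^\circ}\be\|_2,
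\]
and define $S'$ in the same way from $\be'$. With $x=\|\M X\widehat\bb-\bmu\|_2$, comparing $\widehat\bb$ to $\bb^\circ$ in~\eqref{eq:lin} yields
\[
x^2\le A_k^2+2\be^\top\M X(\widehat\bb-\bb^\circ)\le A_k^2+2S(x+A_k).
\]
Hence $x\le A_k+2S$. We also have $S\le S'+\|\M P_{[q]}\be''\|_2$.

The maximum involves at most $e^L$ projections, each of rank at most $2k\bar T_k\le2D$. By Lemma~\ref{lem:split}, $\E\exp(LS'^2/(43\Psi))\le e^{3L}$. Jensen's inequality gives $\E S'^2\le129\Psi$, and Markov's inequality gives $\PP(S'^2>172\Psi)\le e^{-L}$. Lemma~\ref{lem:split} also shows that $\|\M P_{[q]}\be''\|_2^2$ has mean at most $\Psi$, and exceeds $\Psi$ with probability at most $\rank(\M X)/R$. Therefore
\begin{equation}\label{eq:ES}
(\E S^2)^{1/2}\le13\sqrt\Psi,
\end{equation}
and $2S\le2(\sqrt{172}+1)\sqrt\Psi\le29\sqrt\Psi$ with the stated probability. \qed

\subsection{Proof of Lemma~\ref{lem:split}}\label{sec:split}

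If $R<D$, take $\be'=\M0$. Otherwise, put $\tau=\Psi/L$, $\eta=L/D$ and $x_0=\log(eR/D)$, and note that $\sigma^2/\tau\le\eta\le1$. For $x\in[1,x_0]$, let $t=De^{x-1}$ and $u=L/(tx)$. By~\eqref{eq:rate}, $H(u)/u\le\Psi/(tu)=\tau x$. It follows from~\eqref{eq:facts} that
\begin{equation}\label{eq:tail}
\PP(\epsilon_i^2>\tau x)\le L/(tx)\le\eta e^{1-x}.
\end{equation}
Let $w_i=\epsilon_i\M1(\epsilon_i^2\le\tau x_0)$, $\epsilon_i'=w_i-\E w_i$ and $\epsilon_i''=\epsilon_i-\epsilon_i'$. The $\epsilon_i''$ are independent and centered. By~\eqref{eq:facts} and the case $x=x_0$ of~\eqref{eq:tail}, their variances are at most $H(L/(Rx_0))\le\Psi/R$. This proves the second claim.

For the first claim we use Gaussian linearization, as in~\cite{HKZ}, and a comparison with a Bernoulli--Gaussian vector. The resulting estimate is of the sparse Hanson--Wright type studied in~\cite{Zhou,HWZ}. For an integer $j\ge1$, splitting the following integral at $x=1$ and using~\eqref{eq:tail} gives
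\[
\E w_i^{2j}\le\tau^j\int_0^{x_0}jx^{j-1}\PP(\epsilon_i^2>\tau x)\,dx\le\tau^j\big(j\sigma^2/\tau+e\eta\,j!\big)\le\eta(4\tau)^jj!.
\]
Let $\tilde w_i$ be an independent copy of $w_i$. By convexity and the bound $(2j)!\ge2^j(j!)^2$, every $v\in\RR$ satisfies
\[
\E e^{v\epsilon_i'}\le\E e^{v(w_i-\tilde w_i)}\le\E\cosh(2vw_i)\le1+\eta(e^{8\tau v^2}-1)=\E e^{8\tau v^2B_i},
\]
where $B_1,\dots,B_n$ are independent Bernoulli$(\eta)$ variables. Let $\M B=\mathrm{diag}(B_i)$ and $\M g\sim N(\M0,\M I_n)$, with $\M B$, $\M g$ and $\be$ independent. For $a=3/(64\tau)$ we obtain
\[
\E e^{a\|\M P\be'\|_2^2/2}=\E e^{\sqrt a\,\M g^\top\M P\be'}\le\E e^{(3/8)\M g^\top\M{PBP}\M g}=\E\det\big(\M I-\tfrac34\M{PBP}\big)^{-1/2}.
\]
The eigenvalues of $\M{PBP}$ lie in $[0,1]$, and its trace is $\sum_iB_iP_{ii}$. On $[0,1]$ we have $1-3x/4\ge4^{-x}$ and $2^x\le1+x$. The last expectation is therefore at most
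\[
\prod_i\E2^{B_iP_{ii}}\le\prod_i(1+\eta P_{ii})\le e^{\eta\rank(\M P)}.
\]
It remains to note that $a/2\ge1/(43\tau)$. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

Write $L=L_k$, $D=kT+L$ and $R=n\wedge qT$. Let $U$ be uniform on $(0,1)$ and let $\rho$ be an independent random sign. Define $\zeta_u=\rho\sqrt{Q(U)}\,\M1(U\le u)$, so that $\E\zeta_u^2=H(u)$.

\smallskip
\textbf{Exchanging signal and noise.} As in~\cite{CCNT}, the idea is that large errors can imitate the signal. Let $\M z,\M z'$ be independent copies of a symmetric square-integrable random vector, let $\Theta$ be a finite union of subspaces, and put $\bt=\M z'\M1(\M z'\in\Theta)$. Let $\widetilde\bt$ be a possibly randomized function of $\bt+\M z$. On the event $\{\M z,\M z'\in\Theta\}$, the observation is unchanged when $\M z$ and $\M z'$ are swapped. Hence
\begin{equation}\label{eq:swap}
\begin{aligned}
\E\|\widetilde\bt-\bt\|_2^2&\ge\tfrac12\E\big[\|\widetilde\bt-\M z\|_2^2+\|\widetilde\bt-\M z'\|_2^2;\ \M z,\M z'\in\Theta\big]\\
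&\ge\tfrac14\E\big[\|\M z-\M z'\|_2^2;\ \M z,\M z'\in\Theta\big]=\tfrac12\PP(\M z\in\Theta)\,\E\big[\|\M z\|_2^2;\ \M z\in\Theta\big].
\end{aligned}
\end{equation}
If $n\le kT$, let $k$ of the groups span $\RR^n$ and take $\zeta=\zeta_1$. The risk in (a) is then $n\sigma^2=\Psi_*$, and (b) follows from~\eqref{eq:swap} with $\Theta=\RR^n$. From now on we assume that $n>kT$.

\smallskip
\textbf{Reduction to one active group.} Put
\[
N=\lfloor q/k\rfloor,\qquad\ell=L/k,\qquad d=D/k=T+\ell,\qquad n_0=\lfloor n/k\rfloor\wedge NT,
\]
and note that $n_0\ge T$ and $n_0\ge R/(2k)$. We call a triple $(h,\zeta,\Theta)$ \emph{admissible} if the following hold:
\begin{itemize}
\item $h\in[n_0]$, and $\zeta$ is symmetric with $Q_\zeta\le Q$;
\item $\Theta\subseteq\RR^h$ is a union of at most $N$ subspaces of dimension at most $T$;
\item a vector $\M z$ of $h$ independent copies of $\zeta$ satisfies $\PP(\M z\in\Theta\mid z_i)\ge1/3$ almost surely, for each $i$.
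\end{itemize}
The \emph{value} of the triple is $v=h\E\zeta^2$. Admissibility implies $\PP(\M z\in\Theta)\ge1/3$ and $\E[\|\M z\|_2^2;\M z\in\Theta]\ge v/3$.

Given such a triple, form a block diagonal design with $k$ blocks. Each block has $h$ rows and $N$ groups, whose spans are the subspaces making up $\Theta$. All other entries are zero. The model contains every vector whose $k$ blocks lie in $\Theta$ and whose other coordinates vanish. Draw these blocks independently from the prior in~\eqref{eq:swap}. For any one block, the remaining observations amount to independent randomization. The Bayes risk in (b) is thus at least $kv/18$.

In (a), we have $\|\M X\widehat\bb\|_2=F(\be)$, where $F(\M v)=\max_{|J|=k}\|\M P_J\M v\|_2$ is a seminorm. If $\M z\in\RR^n$ consists of independent copies of $\zeta$, then choosing one group in each block shows that $\E F(\M z)^2\ge kv/3$. Couple the variables so that $|z_i|\le|\epsilon_i|$. Let $\M S$ be a diagonal matrix of independent random signs, and let $\tilde\be$ be an independent copy of $\be$. The function $\M v\mapsto\E F(\M{Sv})^2$ is convex and even in each coordinate, hence nondecreasing in each $|v_i|$. Consequently,
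\[
\E F(\M z)^2\le\E F(\M S\be)^2\le\E F(\M S(\be-\tilde\be))^2=\E F(\be-\tilde\be)^2\le4\E F(\be)^2,
\]
and the risk in (a) is at least $kv/12$.

It remains to show that $kv^*\gtrsim\Psi_*$, where $v^*$ is the supremum of the values of admissible triples.

\smallskip
\textbf{Bounding $v^*$.} The triple $(T,\zeta_1,\RR^T)$ gives $v^*\ge\sigma^2T$. If $\ell<4$, this is enough, as $\Psi_*\le2\sigma^2qT\le2e^3\sigma^2kT$. Assume that $\ell\ge4$, so that $\log N\ge\ell-1-\log2\ge\ell/2$. We use the following result, proved in Section~\ref{sec:adm}.

\begin{lem}\label{lem:adm}
Let $c=1/200$. If $h\in[n_0]$ and $u\in(0,1]$ satisfy $hu\log(e+h/d)\le c\ell$, then $v^*\ge hH(u)/4$.
\end{lem}

Taking $h=n_0\wedge\lfloor\ell\rfloor$ and $u=c/2$, and using~\eqref{eq:facts}, we get $kv^*\gtrsim\sigma^2(L\wedge R)$. Together with $v^*\ge\sigma^2T$, this gives $kv^*\gtrsim\sigma^2(D\wedge R)$.

Next, for $t\in[D,R]$, take $h=\lfloor t/(2k)\rfloor$ and $u=cL/(t\log(et/D))$. Then $t/(4k)\le h\le n_0$ and $\log(e+h/d)\le2\log(et/D)$, so Lemma~\ref{lem:adm} applies. By~\eqref{eq:facts},
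\[
kv^*\ge\frac c{16}\,tH\Big(\frac L{t\log(et/D)}\Big).
\]
Maximizing over $t$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:adm}}\label{sec:adm}

The coordinate axes of $\RR^h$ can be covered by $\lceil h/T\rceil\le N$ subspaces of dimension at most $T$. Their union is admissible with $\zeta_{1/h}$, because all coordinates other than the $i$th vanish with probability at least $(1-1/h)^{h-1}\ge1/e$. Thus
\begin{equation}\label{eq:one}
v^*\ge hH(1/h).
\end{equation}
This proves the lemma when $s:=hu\le1$. We now assume that $s>1$, and note that $s\le c\ell$.

\smallskip
\textbf{Case i): $T\ge\ell$.} Put $j=\lceil2s\rceil\le3s\le T$. Partition $[h]$ into $B$ cells of size at most $\lfloor T/j\rfloor$, allowing empty cells. Since $\lfloor T/j\rfloor\ge T/(2j)\ge d/(4j)$, we can arrange that $j\le B\le j(1+4h/d)$. Let $\Theta$ be the union of the coordinate subspaces supported on $j$ cells. Each has dimension at most $T$, and
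\[
\log\binom Bj\le3s\log\big(e(1+4h/d)\big)\le9s\log(e+h/d)\le9c\ell\le\log N.
\]
Take $\zeta=\zeta_u$. By Markov's inequality, with probability at least $1/2$ fewer than $j$ of the coordinates other than the $i$th are nonzero, in which case $\M z\in\Theta$. The triple is admissible and has value $hH(u)$.

\smallskip
\textbf{Case ii): $T<\ell$.} Here $d\le2\ell$. The function $x\log(e/x)$ is increasing on $(0,1]$. As $1/h<u$ and $s\le c\ell$, it follows that
\begin{equation}\label{eq:ent}
\log(eh)\le s\log(e/u)\le s\log(h/d)+s\log(2e\ell/s)\le c\ell\big[1+\log(2e/c)\big]\le\ell/18.
\end{equation}
Let $u_a=2^{-a}u$, and let $A$ be the largest integer with $u_A\ge1/h$. If $U\in(u_{a+1},u_a]$ for some $a\in\{0,\dots,A\}$, assign the label $Y=(\rho,a)$ and set $\zeta=\rho\sqrt{Q(u_a)}$. Otherwise assign a null label and set $\zeta=0$. Then $\zeta$ is a symmetric variable determined by $Y$, and $\zeta^2\le Q(U)$.

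Every label has probability at least $1/(4h)$. The null label has probability at least $1-u$, so it contributes at most $u$ to the entropy of $Y$. This entropy is therefore at most
\[
u+\sum_{a\ge0}\frac{u_a}2\log\frac4{u_a}=u\log(8e/u)\le4u\log(e/u).
\]
Let $\pi$ be the probability mass function of a vector $\M Y$ of $h$ independent labels. At most $N$ label vectors have $\pi\ge1/N$. Let $\Theta$ be the union of the spans of the corresponding vectors $\M z$, one for each label vector. By~\eqref{eq:ent},
\[
\E[-\log\pi(\M Y)\mid Y_i]\le\log(4h)+4s\log(e/u)\le\ell/3\le\tfrac23\log N.
\]
Markov's inequality gives $\PP(\M z\in\Theta\mid Y_i)\ge1/3$. The triple is thus admissible, and $h\E\zeta^2\le v^*$. Finally, since $u_A<2/h$,
\[
H(u)\le H(u_A)+\sum_{a=1}^Au_aQ(u_a)\le2H(1/h)+2\E\zeta^2.
\]
Combining this with~\eqref{eq:one} yields $hH(u)\le4v^*$. \qed

\subsection{Proof of Corollary~\ref{cor}}

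The next lemma combines truncation with concentration for bounded variables, a standard device; see, for example,~\cite{Ada}.

\begin{lem}\label{lem:conc}
Suppose that Assumption~\ref{as} holds. Let $R\ge1\vee\rank(\M X)$ and $M=\sqrt{RH(1/R)}$. There is a random variable $Z\ge0$ with $\E Z^2\le M^2$ such that every seminorm $F$ with $F(\M v)\le\|\M P_{[q]}\M v\|_2$ satisfies
\[
\PP\big(F(\be)>\E F(\be)+M+Z+x\big)\le e^{-x^2/(8M^2)}\quad\text{for all }x\ge0.
\]
If $\E|\epsilon_i|^\nu\le\sigma^\nu$ for all $i$ and $H(u)=\sigma^2u^{1-2/\nu}$, then also $\E Z^\nu\lesssim_\nu M^\nu=R\sigma^\nu$.
\end{lem}

\begin{proof}
Let $\epsilon_i^\flat$ be the centered version of $\epsilon_i\M1(|\epsilon_i|\le M)$. Put $\be^\sharp=\be-\be^\flat$, $\M P=\M P_{[q]}$ and $Z=\|\M P\be^\sharp\|_2$. By~\eqref{eq:facts}, each $\epsilon_i^\sharp$ has variance at most $H(1/R)$, so $\E Z^2\le M^2$. As $|F(\be)-F(\be^\flat)|\le Z$, we have $\E F(\be^\flat)\le\E F(\be)+M$.

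A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $x$ with probability at most $e^{-x^2/2}$ \cite[Theorem~6.10]{BLM}. Each $\epsilon_i^\flat$ lies in an interval of length $2M$, so the tail bound follows by rescaling.

For the last claim, Rosenthal's inequality in Hilbert space~\cite{Pin} states that independent centered vectors $\M V_i$ satisfy
\[
\E\Big\|\sum_i\M V_i\Big\|_2^\nu\lesssim_\nu\Big(\sum_i\E\|\M V_i\|_2^2\Big)^{\nu/2}+\sum_i\E\|\M V_i\|_2^\nu.
\]
Let $\M V_i$ be $\epsilon_i^\sharp$ times the $i$th column of $\M P$, and use $\sum_iP_{ii}^{\nu/2}\le R$ and $\E|\epsilon_i^\sharp|^\nu\le(2\sigma)^\nu$.
\end{proof}

Apply the lemma to the seminorm that defines $S$ in the proof of Theorem~\ref{thm:lin}. By~\eqref{eq:ES} and Markov's inequality for $Z^\nu$, with probability at least $1-\delta$,
\[
S\lesssim_\nu\sqrt{\Psi(D,L_k,R)}+M\sqrt{\log(2/\delta)}+M\delta^{-1/\nu}\lesssim_\nu\sqrt{\Psi(D,L_k,R)}+\sigma(R/\delta)^{1/\nu}.
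\]
Since $\|\M X\widehat\bb-\M X\bb^*\|_2\le2S$, the corollary follows from Proposition~\ref{prop}(c). \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}

Fix $k$, take $\bb^\circ$ and $J^\circ$ as in the proof of Theorem~\ref{thm:lin}, and let $S_j=\max_{|J|=j}\|\M P_{J\cup J^\circ}\be\|_2$. These variables are nondecreasing in $j$. For $j\ge k$, the derivation of~\eqref{eq:ES} gives $(\E S_j^2)^{1/2}\le13\sqrt{\Psi_j}$. With $x=\|\M X\widehat\bb_{\hat k}-\bmu\|_2$, the definition of $\hat k$ implies $x^2+a\Psi_{\hat k}\le A_k^2+a\Psi_k+2S_{\hat k}(x+A_k)$. Consequently,
\begin{equation}\label{eq:pen}
\tfrac12x^2\le2A_k^2+a\Psi_k+3S_k^2+\max_{j\ge k}\big(3S_j^2-a\Psi_j\big)_+.
\end{equation}

Take $M$ and $Z$ from Lemma~\ref{lem:conc}, with $R=n\wedge q\check T$. We claim that $\Psi_j\ge M^2$ for every $j$. Put $D_j=j\check T+L_j$. If $R<D_j$, then $\Psi_j=RH(1)$. Otherwise, take $t=R$ in~\eqref{eq:rate} and use $\log(eR/D_j)\le\log(eq/j)\le L_j$.

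For each integer $l\ge0$, consider the indices $j\ge k$ with $2^lM\le\sqrt{\Psi_j}<2^{l+1}M$. If there are any, let $j_l$ be the largest, and put
\[
Z_l=\big(S_{j_l}-\E S_{j_l}-M-Z-2^lM\big)_+.
\]
Lemma~\ref{lem:conc} gives $\E Z_l^2\le8M^2e^{-4^l/8}$. Each of these indices satisfies $S_j\le S_{j_l}\le28\sqrt{\Psi_j}+Z+Z_l$. Thus, for $a\ge a_0=9\cdot28^2$, the last term in~\eqref{eq:pen} is at most $9Z^2+9\sum_lZ_l^2$. Its mean is $\lesssim M^2\le\Psi_k$, and the result follows. \qed

\subsection{Proof of Theorem~\ref{thm:add}}

Write $L=L_k$ and $D=kT+L$. We need the following approximation result, proved in Section~\ref{sec:approx}. The factor $k^{-1/2}$ in it is the source of the improved dependence on $k$.

\begin{lem}\label{lem:approx}
For every design there are at most $e^{5L}$ sequences $W_0\subseteq W_1\subseteq\cdots$ of subspaces of $\RR^n$, with $\dim W_l\le4(m+1)2^lkT$, that have the following property. For each $f\in\mathcal C_{\rm gr}$ with $G(f)\le2k$, one of the sequences satisfies, in Euclidean distance,
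\[
\dist(\M f,W_l)\le\sqrt{2n/k}\,(2^lT)^{-m}\,\Pg(f)\quad\text{for all }l\ge0.
\]
\end{lem}

Decompose $\be$ as in Lemma~\ref{lem:split}. Let $S_l$ be the maximum, over the sequences, of the norm of the projection of $\be'$ onto $W_l$. Then $\E\exp(LS_l^2/(43\Psi))\le\exp((4m+9)2^lL)$. With $C=43(4m+11)$, Markov's inequality gives
\[
\PP(S_l^2>C2^l\Psi)\le\exp(-2^{l+1}L).
\]
Let $\hat l\ge0$ be the smallest integer such that $S_l^2\le C2^l\Psi$ for all $l\ge\hat l$. It is finite because $S_l\le\|\be'\|_2$. For $l\ge1$ we have $\PP(\hat l=l)\le\exp(-2^lL)$. As $L\ge1$, it follows that $\PP(\hat l>0)\le e^{-L}$ and $\E2^{\hat l}\le2$.

Let $f=\widehat f-f^*$, and let $\M\Pi_l$ be the projections onto the sequence that Lemma~\ref{lem:approx} assigns to $f$. We have $\M f=\M\Pi_{\hat l}\M f+\sum_{l>\hat l}(\M\Pi_l-\M\Pi_{l-1})\M f$. The $l$th summand lies in $W_l$ and has norm at most $\dist(\M f,W_{l-1})$. Since $\sum_{l\ge1}2^{l/2-(l-1)m}\le5$, we obtain
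\[
\M f^\top\be'\le\sqrt{C2^{\hat l}\Psi}\,\|\M f\|_2+5\sqrt{2Cn\Psi/k}\;T^{-m}\Pg(f).
\]
With $c_1=10\sqrt{2C}$, the last term is at most $n\lambda_n[\Pg(\widehat f)+\Pg(f^*)]/2$.

Put $S=(C2^{\hat l}\Psi)^{1/2}+\|\be''\|_2$. Comparing $\widehat f$ to $f^*$ in~\eqref{eq:add} gives
\[
\|\M f\|_2^2\le2\M f^\top\be+n\lambda_n\big[\Pg(f^*)-\Pg(\widehat f)\big]\le2S\|\M f\|_2+2n\lambda_n\Pg(f^*).
\]
Therefore $\|\M f\|_2^2\le4S^2+4n\lambda_n\Pg(f^*)$. By Lemma~\ref{lem:split}, $\E\|\be''\|_2^2\le\Psi n/R$. Hence $\E S^2\lesssim\Psi$, and $S^2\lesssim\Psi$ with probability at least $1-e^{-L}-n/R$. \qed

\subsection{Proof of Lemma~\ref{lem:approx}}\label{sec:approx}

Let $s=2k\wedge q$, so that $k\le s\le2k$. We index the sequences by pairs $(J,\M w)$, where $J\subseteq[q]$ has $s$ elements and $(w_j)_{j\in J}$ are positive integers with sum at most $2s$. There are $\binom qs\binom{2s}s\le e^{2L}16^k\le e^{5L}$ such pairs.

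Fix a pair and a positive integer $t$. Partition $[0,1]$ into $t$ intervals of equal length, and let $x^-$ be the left endpoint of the interval containing $x$. Define $K_j:L_2[0,1]\to\RR^n$ and $K:L_2[0,1]^J\to\RR^n$ by
\[
(K_jg)_i=\int_{x_{ij}^-}^{x_{ij}}\frac{(x_{ij}-z)^{m-1}}{(m-1)!}\,g(z)\,dz,\qquad K(g_j)_{j\in J}=\sum_{j\in J}\sqrt{w_j}\,K_jg_j.
\]
The squared Hilbert--Schmidt norm of $K_j$ is at most $nt^{1-2m}$, so that of $K$ is at most $2snt^{1-2m}$. All singular values of $K$ after the first $st$ are thus at most $\sqrt{2n}\,t^{-m}$.

Let $V(t)$ be spanned by the first $st\wedge n$ left singular vectors of $K$, together with the vectors $(g(x_{ij}))_{i\le n}$, where $j\in J$ and $g$ is a piecewise polynomial of degree below $m$ on the partition. Then $\dim V(t)\le(m+1)st$, so $W_l=V(T)+V(2T)+\dots+V(2^lT)$ obeys the dimension bound.

Given $f$, choose $J$ to contain all $j$ with $\M f_j\ne\M0$. Put $a_j=\Pen(f_j)$, $a=\sum_{j\in J}a_j$ and $w_j=1+\lfloor sa_j/a\rfloor$, with $w_j=1$ if $a=0$. Then $\sum_{j\in J}w_j\le2s$, and the functions $g_j=f_j^{(m)}/\sqrt{w_j}$ satisfy
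\[
\sum_{j\in J}\|g_j\|_{L_2}^2=\sum_{j\in J}a_j^2/w_j\le a^2/s\le\Pg(f)^2/k.
\]
By Taylor's formula, $\M f-K(g_j)_{j\in J}\in V(t)$. Hence $\dist(\M f,V(t))\le\sqrt{2n/k}\,t^{-m}\Pg(f)$. The pair $(J,\M w)$ does not depend on $t$, which proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:addlow}}

\textbf{Upper bound.} Write $L=L_k$, $D=kT+L$ and $D'=k+L$. We have $T^{-m}\le r_n$ and $T\le2nr_n^2$. By the inequality between the arithmetic and geometric means, $\lambda_n\sigma k\lesssim\sigma^2kr_n^2+\Psi(D,L,n)/n$. In view of Theorem~\ref{thm:add}, it suffices to show that
\[
\Psi(D,L,n)\lesssim_{K,\gamma}\sigma^2kT+\Psi(D',L,n).
\]
For the first term of~\eqref{eq:rate}, we have $D\wedge n\le kT+(D'\wedge n)$. For the second, fix $t\in[D,n]$. If $t(L/t)^\gamma\le D$, the corresponding value is at most $tH(L/t)\le K\sigma^2(D\wedge n)$. Otherwise $t/D>(t/L)^\gamma$, so that $\log(et/D)\ge\gamma\log(et/D')$. By~\eqref{eq:facts}, the value is then at most $\gamma^{-1}\Psi(D',L,n)$.

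\smallskip
\textbf{Lower bound: the second term.} Take the design of Theorem~\ref{thm:low} with groups of size one, rescaled so that $|X_{ij}|\le1/2$. Set $x_{ij}=X_{ij}+1/2$ and $f_j^*(x)=\beta_j^*(x-1/2)$. Then $\M f^*=\M X\bb^*$, and $\Pg(f^*)=0$ because $m\ge2$. As $q\ge n$, Theorem~\ref{thm:low}(b) gives $\mathfrak M\gtrsim\Psi(D',L,n)/n$.

\smallskip
\textbf{Lower bound: the first term.} We use the usual hypercube construction, with bounded errors. Let $t=\lfloor n^{1/(2m+1)}\rfloor$, let $h$ be the largest power of two not exceeding $n/t$, and put $k'=k\wedge h$. Since $h\ge r_n^{-2}/2$, we have $k'\ge k/2$ and $t^{2m}\le2h$.

Let $\M W$ be an $h\times h$ Hadamard matrix, and index $th$ of the observations by $(a,i)\in[t]\times[h]$. For $j\le k'$, give covariate $j$ the value $(a-1)/t+(2-W_{ij})/(4t)$ at observation $(a,i)$. Set all other covariate values to zero. Fix a smooth function $\phi$ supported in $(0,1)$ with $\phi(1/4)=1$ and $\phi(3/4)=-1$. For $\omega\in\{\pm1\}^{k'\times t}$, define
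\[
f_j^\omega(x)=\frac{c\sigma}{\sqrt h}\sum_{a=1}^t\omega_{ja}\,\phi(tx-a+1)\quad(j\le k'),\qquad f_j^\omega=0\quad(j>k').
\]
We can choose $c\in(0,1/\pi]$, depending only on $m$, so that $\Pen(f_j^\omega)\le\sqrt2\,c\sigma\|\phi^{(m)}\|_{L_2}\le\sigma$. By construction, $\M f^\omega=c\sigma\sum_{j,a}\omega_{ja}\M e_{ja}$ for orthonormal vectors $\M e_{ja}$.

Let the errors have the density $g(x)=\sigma^{-1}\cos^2(\pi x/(2\sigma))$ on $[-\sigma,\sigma]$. Assumption~\ref{as} holds, because $H_{\epsilon_i}(u)\le\sigma^2u\le H(u)$. We have $\int[(\sqrt g)']^2=\pi^2/(4\sigma^2)$, and the squared Hellinger distance is subadditive over products. For sign arrays $\omega,\omega'$ that differ in one entry, the squared Hellinger distance between the laws of $\M y$ is therefore at most
\[
\frac{\pi^2}{4\sigma^2}\|\M f^\omega-\M f^{\omega'}\|_2^2=\pi^2c^2\le1.
\]
Under this condition, Assouad's lemma \cite[Theorem~2.12]{Tsy} states that any estimator of $\omega$ makes, for some $\omega$, at least $(1-\sqrt3/2)k't/2$ sign errors in expectation. Apply it to the signs of $\widetilde{\M f}^\top\M e_{ja}$. Each error contributes at least $c^2\sigma^2$ to $\|\widetilde{\M f}-\M f^\omega\|_2^2$, so $\mathfrak M\gtrsim\sigma^2k't/n\gtrsim\sigma^2kr_n^2$. \qed

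\begin{thebibliography}{99}\small

\bibitem{Ada} R. Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. \emph{Electron. J. Probab.}, 13, 2008.

\bibitem{Bar} Y. Baraud. Model selection for regression on a fixed design. \emph{Probab. Theory Related Fields}, 117, 2000.

\bibitem{BM} Y. Baraud and G. Maillard. Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Application to shape-restricted regression. arXiv:2506.00852, 2025.

\bibitem{BCW} A. Belloni, V. Chernozhukov and L. Wang. Pivotal estimation via square-root Lasso in nonparametric regression. \emph{Ann. Statist.}, 42, 2014.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CCNT} L. Comminges, O. Collier, M. Ndaoud and A. B. Tsybakov. Adaptive robust estimation in sparse vector model. \emph{Ann. Statist.}, 49, 2021.

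\bibitem{FGL} B. Ferrere, F. Gamboa and J.-M. Loubes. Minimax additive regression under unknown dependent designs. arXiv:2609.39212, 2026.

\bibitem{HW} Q. Han and J. A. Wellner. Convergence rates of least squares regression estimators with heavy-tailed errors. \emph{Ann. Statist.}, 47, 2019.

\bibitem{HMR} H. Hazimeh, R. Mazumder and P. Radchenko. Grouped variable selection with discrete optimization: computational and statistical perspectives. \emph{Ann. Statist.}, 51, 2023. arXiv:2104.07084.

\bibitem{HWZ} Y. He, K. Wang and Y. Zhu. Sparse Hanson--Wright inequalities with applications. arXiv:2410.15652, 2024.

\bibitem{HKZ} D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, 17, 2012.

\bibitem{LN} Y. Li and M. Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744, 2026.

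\bibitem{LPGT} K. Lounici, M. Pontil, S. van de Geer and A. B. Tsybakov. Oracle inequalities and optimal inference under group sparsity. \emph{Ann. Statist.}, 39, 2011.

\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.

\bibitem{RWY} G. Raskutti, M. J. Wainwright and B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. \emph{J. Mach. Learn. Res.}, 13, 2012.

\bibitem{Suz} T. Suzuki. PAC-Bayesian bound for Gaussian process regression and multiple kernel additive model. In \emph{Proceedings of the 25th Annual Conference on Learning Theory}, PMLR 23, 2012.

\bibitem{TZ} Z. Tan and C.-H. Zhang. Doubly penalized estimation in additive regression with high-dimensional data. \emph{Ann. Statist.}, 47, 2019.

\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

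\bibitem{Zhou} S. Zhou. Sparse Hanson--Wright inequalities for subgaussian quadratic forms. \emph{Bernoulli}, 25, 2019.

\end{thebibliography}

\end{document}
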